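\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Infinite-Horizon Optimal Wireless Control Under Mean-Square Rate Constraints: Exact Characterization and Approximation Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Industrial Internet of Things systems, mobile agents shadow the links of a multiloop wireless control system, so their motion has to be planned with the control loops in mind. Wang, Li, Zhu, Chen and Guan solved the resulting average-cost problem by a minimum-mean cycle, under the requirement that a prescribed quadratic Lyapunov function eventually contract in every slot. We solve it under the mean-square decay requirement that this inequality is meant to certify. The plant matrices are arbitrary and the agents move in open loop. Given their trajectory, packet outcomes are independent over time, with success probabilities strictly between $0$ and $1$. We construct a sequence of linear programs on the state transition graph. The problem is feasible if and only if all of them are, and its optimum is then attained and equals the limit of their values. For plants from a fixed finite list and probabilities bounded away from $0$ and $1$, the optimal cost and the logarithmic rates are met within $\eps$ in time $N^{O(\mu)}$ times a polynomial, where $\mu=\log(1/\eps)/(\tau\log(1/\theta))$. Here $N$ is the number of agent configurations, $\tau$ is the number of slots per agent step, and $\theta$ is a forgetting factor of the plants. Under the Exponential Time Hypothesis, with unboundedly many loops and freely assignable success probabilities, this exponent is optimal up to an absolute factor, for every $\tau$ and a dense set of $\theta$. If probability $0$ or $1$ is allowed and the plant is part of the input, even approximation is undecidable. An example shows that the saving over the per-slot design can be arbitrarily large.
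\end{abstract}

\section{Introduction}
\subsection{Background and motivation}
On a factory floor in the Industrial Internet of Things, a wireless control system (WCS) often shares its workspace with a mobile agent system (MAS), such as a fleet of guided vehicles. The agents obstruct radio links, and the quality of each link depends on the regions they occupy \cite{Ahlen}. Planning their motion therefore also fixes the packet loss statistics of the control loops. The two subsystems run at different speeds, since many packets are sent during one move of an agent.

Wang et al.\ \cite{Wang} modeled this coupling and minimized an infinite-horizon average cost. Their performance requirement is that a given quadratic Lyapunov function of each loop contract in expectation in every sufficiently late slot. Their Theorems 1--3 show that the agents must then settle in a set of favorable configurations, and that a minimum-mean cycle in this set is optimal.

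The per-slot inequality is sufficient for mean-square decay at the prescribed rate, but it is not necessary. A loop can tolerate a period of shadowing if good reception follows. Forbidding all such periods can raise the cost by an arbitrarily large factor, whichever Lyapunov function is chosen (Section \ref{sec:ex}). This leads to two questions. What is the least cost at which the decay rates themselves can be achieved, and how hard is it to compute? The difficulty is that a decay rate is determined by a product of noncommuting operators. It depends on the order in which configurations are visited as well as on their frequencies.

\subsection{Related work}
The per-slot requirement comes from channel access design \cite{Gatsis15,Gatsis18}. It was applied to agent-dependent channels in \cite{Wang22,Wang}; see also \cite{WangAAS}. Co-design over channels driven by a Markov decision process is treated in \cite{Hu19,Hu22} through sufficient stability conditions. For network scheduling, Kundu and Quevedo gave sufficient conditions based on cycles weighted by Lyapunov contraction factors \cite{KQ19}, and necessary and sufficient conditions for schedules of a prescribed period \cite{KQ20}. These results do not determine the optimum over all agent trajectories under mean-square rate constraints.

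Minimizing a decay rate over switching sequences is a lower spectral radius problem, which cannot be approximated algorithmically for general matrices \cite{TB}. Algorithms and continuity theorems are available under nested invariant cones or domination \cite{GP,Jungers,BM}. Such hypotheses need not hold here, because the plant matrices may be singular, share invariant subspaces, or permute subspaces cyclically.

Several of our tools are known. Linear programs over flows, and the concatenation of ever longer cycles, are standard for multiple mean-payoff objectives \cite{Velner} and rotation sets \cite{Ziemian}. Finite windows are used to compute rotation sets in \cite{BSW} and to certify almost sure stability in \cite{CIH}. Lemma \ref{lem:cyc} is a form of the cyclic decomposition of irreducible positive maps \cite{EHK}. Lemma \ref{lem:forget} is a contraction argument in the tradition of Birkhoff \cite{Birkhoff}, which was developed for products of completely positive maps in \cite{MS}.

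\subsection{Contributions}
Our starting point is that all second-moment operators of one loop are positive combinations of the same two maps, provided the success probabilities lie strictly between $0$ and $1$. A single decomposition of the plant then serves every agent trajectory. For open-loop agent inputs and packet outcomes that are independent over time, this gives the following results.

\begin{itemize}
\item For probabilities in $(0,1)$ and arbitrary plant matrices, Theorem \ref{thm:main} gives a necessary and sufficient feasibility condition, proves that an optimal input sequence exists, and identifies the optimal cost. No Lyapunov function or period is prescribed. The minimum-mean cycle solution of \cite{Wang} is a special case.

\item For a fixed finite list of plants and probabilities in a fixed interval $[\delta,1-\delta]$, Theorem \ref{thm:alg} either proves infeasibility or finds an eventually periodic input sequence within $\eps$ of the optimal cost and of the required logarithmic rates. The running time is $N^{O(\mu)}$ times a polynomial, with $\mu=\log(1/\eps)/(\tau\log(1/\theta))$. It is polynomial once the time-scale ratio $\tau$ is at least of order $\log(1/\eps)$.

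\item Under the Exponential Time Hypothesis, Theorem \ref{thm:eth} shows that the exponent $\mu$ is optimal up to an absolute factor. The instances use unboundedly many copies of one second-order plant, with freely assigned probabilities. Theorem \ref{thm:und} shows that no approximation algorithm for general plants exists once probability $0$, or probability $1$, is admitted.
\end{itemize}

Section 2 states the model. Section 3 converts decay rates into additive weights, and Section 4 solves the optimal control problem. Section 5 proves the lower bounds, Section 6 gives an example, and Section 7 concludes. Table \ref{tab:not} lists the main notation. Logarithms are natural.

\begin{table}[ht]
\centering
\caption{Notations.}\label{tab:not}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$X^*$, $\|X\|$ & Conjugate transpose and spectral norm\\
$X\preceq Y$ & $Y-X$ is positive semidefinite\\
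$|\pi|$, $\pi\pi'$ & Length of a word; the word $\pi$ followed by $\pi'$\\
$\pi[s,t)$ & Letters in positions $s,\dots,t-1$, counted from $0$\\
$\langle x,f\rangle$ & $\sum_e x(e)f(e)$, summed over the edges of a graph\\
\bottomrule
\end{tabular}
\end{table}

\section{System model and problem formulation}
We use the system of \cite{Wang} and change its performance requirement.

\subsection{Multiloop WCS}
There are $q$ loops. Loop $i$ has state $x_i(l)\in\mathbb{R}^{n_i}$ in slot $l$ and evolves as
\begin{equation}\label{eq:plant}
x_i(l+1)=\begin{cases}A_{c,i}x_i(l)+\xi_i(l),&\lambda_i(l)=1,\\ A_{o,i}x_i(l)+\xi_i(l),&\lambda_i(l)=0,\end{cases}
\end{equation}
where $\lambda_i(l)=1$ means that its packet is delivered. The initial state is deterministic. The noise is i.i.d.\ with mean zero and covariance $\Xi_i$, and is independent of the packet outcomes. We call the pair $A_i=(A_{o,i},A_{c,i})$ the \emph{plant} of loop $i$, and we place no condition on it.

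\subsection{Finite-field MAS}
The configuration $\alpha(k)\in\{0,\dots,\kappa-1\}^n$ records the cells occupied by $n$ agents. It obeys $\alpha(k+1)=\mathsf A\alpha(k)+u(k)$ modulo $\kappa$, with $\alpha(0)=\alpha_0$. Safety requires $\alpha(k)\in\mathcal C_\alpha$ and $u(k)\in\mathcal C_u(\alpha(k))$ for all $k$. One MAS step lasts $\tau$ slots and has a joint cost $\bar g(\alpha(k),u(k))\ge0$, which includes the expected transmission energy.

As in \cite{Wang}, we work with the state transition graph $G$ on the $N=|\mathcal C_\alpha|$ safe configurations. It has an edge $(a,b)$ when a permitted input moves $a$ to $b$, and $w(a,b)$ is the least joint cost of such an input. The loops are affected only by the configurations. We therefore always use cheapest inputs, and identify a safe input sequence $\bu$ with an infinite walk in $G$ from $\alpha_0$. Input sequences are deterministic and do not depend on packet outcomes.

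Every finite directed graph arises in this way. Take one agent, a prime $\kappa\ge N$ and $\mathsf A=1$, and let $\mathcal C_u(a)$ consist of the differences $b-a$ over the edges $(a,b)$.

\subsection{State-dependent fading channel model}
The channel is described by the success probabilities
\begin{equation}\label{eq:chan}
\mathbb P\{\lambda_i(l)=1\}=\bar\lambda_i\big(\alpha(\lfloor l/\tau\rfloor)\big).
\end{equation}
For a given trajectory, the outcomes $\lambda_i(0),\lambda_i(1),\dots$ of each link are independent. Different links may be dependent, for instance through collisions. Except in Theorem \ref{thm:und}, we make the following assumption.

\begin{assum}\label{as}
There is $\delta>0$ such that $\delta\le\bar\lambda_i(a)\le1-\delta$ for all $i$ and all $a\in\mathcal C_\alpha$.
\end{assum}

\subsection{Problem formulation}
Let $\Phi_i(l)$ be the random transition matrix of \eqref{eq:plant} from slot $0$ to slot $l$.

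\begin{defn}
The \emph{mean-square rate} of loop $i$ and the \emph{average cost} under $\bu$ are
\[
r_i(\bu)=\limsup_{l\to\infty}\big(\E\|\Phi_i(l)\|^2\big)^{1/l},\qquad
J_\bu=\limsup_{K\to\infty}\frac1{\tau K}\sum_{k=0}^{K-1}w(\alpha(k),\alpha(k+1)).
\]
\end{defn}

Fix rates $\rho_i\in(0,1)$ and a target set $\Omega\subseteq\mathcal C_\alpha$. A safe input sequence is \emph{admissible} if $\alpha(k)\in\Omega$ for all large $k$. The choice $\Omega=\mathcal C_\alpha$ imposes no restriction. Our problem is
\[
P:\qquad J^*=\inf\{J_\bu:\ \bu\text{ is admissible and }r_i(\bu)\le\rho_i,\ i=1,\dots,q\},
\]
with $\inf\emptyset=\infty$. An admissible sequence is \emph{feasible} if it meets the rate constraints, and \emph{strictly feasible} if it meets all of them strictly.

The requirement in \cite{Wang} is that, for all large $l$ and every value of $x_i(l)$,
\begin{equation}\label{eq:lyap}
\E\big[x_i(l+1)^\top Q_i(l+1)x_i(l+1)\,\big|\,x_i(l)\big]\le\rho_i\,x_i(l)^\top Q_i(l)x_i(l)+\tr\big(Q_i(l+1)\Xi_i\big)
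\end{equation}
with prescribed constant matrices $Q_i(l)=Q_i\succ0$. This holds exactly when $\alpha(k)$ eventually stays in
\[
\Omega_Q=\big\{a\in\mathcal C_\alpha:\ \bar\lambda_i(a)A_{c,i}^\top Q_iA_{c,i}+(1-\bar\lambda_i(a))A_{o,i}^\top Q_iA_{o,i}\preceq\rho_iQ_i\text{ for all }i\big\}.
\]
Iterating this matrix inequality gives $r_i(\bu)\le\rho_i$. Hence $P$ with $\Omega=\Omega_Q$ is the problem of \cite{Wang}, and its rate constraints are redundant. With $\Omega=\mathcal C_\alpha$, problem $P$ admits every sequence allowed in \cite{Wang}, for every choice of the $Q_i$.

\section{Mean-square performance as additive path constraints}
We split each plant into finitely many modes. We then show that the growth of a mode during one MAS step is determined by the recent past, up to an exponentially small error.

\subsection{Second moments}
A \emph{word} is a sequence of probabilities in $[\delta,1-\delta]$. Let $B=(B_0,B_1)$ be a pair of complex $d\times d$ matrices, and let $\pi=(p_1,\dots,p_j)$. Put $\Phi_\pi=B_{\lambda_j}\cdots B_{\lambda_1}$, where the $\lambda_s\in\{0,1\}$ are independent with means $p_s$. Define
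\[
H_B(\pi)=\E[\Phi_\pi^*\Phi_\pi],\qquad Z_B(\pi)=\|H_B(\pi)\|,\qquad T_\pi X=\E[\Phi_\pi X\Phi_\pi^*].
\]
Then $T_{\pi\pi'}=T_{\pi'}T_\pi$ and $y^*H_B(\pi)y=\tr T_\pi(yy^*)$. For an infinite word let $r_B(\pi)=\limsup_l Z_B(\pi[0,l))^{1/l}$.

A walk $a_0a_1\cdots$ gives loop $i$ the word $\pi_i(a_0a_1\cdots)$, in which each $\bar\lambda_i(a_k)$ is repeated $\tau$ times. Since $Z_B(\pi)\le\E\|\Phi_\pi\|^2\le dZ_B(\pi)$, we have $r_i(\bu)=r_{A_i}(\pi_i)$. We use three elementary facts.
\begin{itemize}
\item[(F1)] By independence, $Z_B(\pi\pi')\le Z_B(\pi)Z_B(\pi')$.
\item[(F2)] Changing $j$ letters changes the probability of each outcome, and hence $Z_B$, by a factor of at most $\delta^{-j}$. So changing finitely many letters does not affect $r_B$.
\item[(F3)] If $\pi$ is periodic and $\varrho>r_B(\pi)$, there is a constant $C$ with $Z_B(\pi[s,t))\le C\varrho^{t-s}$ for all $s\le t$. For $s=0$ this follows from the definition. For general $s$, split at the next multiple of the period and use (F1).
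\end{itemize}

The following standard construction recovers an inequality of the form \eqref{eq:lyap} for periodic motion.

\begin{lem}\label{lem:lyap}
If the MAS trajectory is eventually periodic and $r_i(\bu)<\rho_i$, then \eqref{eq:lyap} holds for all large $l$ with periodic matrices $Q_i(l)\succeq I$. In particular, $\sup_l\E\|x_i(l)\|^2<\infty$.
\end{lem}
\begin{proof}
Let $\pi$ be the periodic word that eventually agrees with $\pi_i$, and let $p_l$ be its letter in position $l$. By (F2) and (F3), the series $Q_i(l)=\sum_{j\ge0}\rho_i^{-j}H_{A_i}(\pi[l,l+j))$ converges. It is periodic in $l$, and its first term is $I$. Conditioning on the first outcome gives
\[
p_lA_{c,i}^\top Q_i(l+1)A_{c,i}+(1-p_l)A_{o,i}^\top Q_i(l+1)A_{o,i}=\rho_i(Q_i(l)-I).
\]
This implies \eqref{eq:lyap}. Iterating \eqref{eq:lyap} bounds the second moment, because $\rho_i<1$.
\end{proof}

\subsection{Decomposition into modes}
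A pair $B$ is \emph{irreducible} if its only common invariant subspaces are $\{0\}$ and $\mathbb C^d$. Let $S_j$ be the linear span of all products of exactly $j$ factors from $\{B_0,B_1\}$. Products of subspaces will denote linear spans of products.

We use two classical results. By Burnside's theorem, an irreducible pair and the identity generate the algebra $\mathbb C^{d\times d}$. Also, for every $d$ there is a multilinear polynomial in noncommuting variables whose values on $\mathbb C^{d\times d}$ are scalar matrices, not all zero \cite{Formanek,Razmyslov}.

\begin{lem}\label{lem:cyc}
Let $B\ne(0,0)$ be irreducible. There are $\ell\ge1$ and a periodic sequence of nonzero subspaces $W_t$, $t\in\mathbb Z$, such that $\sum_tW_t=\mathbb C^d$, $S_1W_t\subseteq W_{t+1}$, and
\begin{equation}\label{eq:span}
S_\ell\,y=W_{t+\ell}\qquad\text{for every nonzero }y\in W_t.
\end{equation}
\end{lem}
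\begin{proof}
By Burnside's theorem, the products of positive length span a nonzero ideal of $\mathbb C^{d\times d}$, so they span the whole algebra. The multilinear polynomial above is therefore nonzero at some tuple of such products. At that tuple all its monomials are products of the same total length $h_0\ge1$. Hence $I\in S_{h_0}$, and $S_j\subseteq S_{j+h_0}$ for every $j$.

Choose a positive multiple $\ell$ of $h_0$ such that $S_{j+h_0}=S_j$ for all $j\ge\ell$. For $t\in\mathbb Z$ let $\mathcal A_t=S_j$, where $j\ge\ell$ and $j\equiv t\pmod{h_0}$. Then $\mathcal A_s\mathcal A_t=\mathcal A_{s+t}$ and $I\in\mathcal A_0$.

Let $W_0$ be a minimal nonzero $\mathcal A_0$-invariant subspace, and put $W_t=\mathcal A_tW_0$. This sequence has period $h_0$ and satisfies $S_1W_t\subseteq W_{t+1}$. Each $W_t$ is nonzero because $\mathcal A_{-t}W_t=W_0$. The sum of the $W_t$ is invariant under $B$, so it equals $\mathbb C^d$.

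Let $0\ne y\in W_t$. The subspace $\mathcal A_{-t}y$ lies in $W_0$ and is $\mathcal A_0$-invariant. It is nonzero because $y\in\mathcal A_t\mathcal A_{-t}y$. By minimality it equals $W_0$. Thus $S_\ell y=\mathcal A_t\mathcal A_{-t}y=W_t=W_{t+\ell}$.
\end{proof}

For each plant, fix a complex basis in which both matrices are block upper triangular with irreducible diagonal blocks. Apply Lemma \ref{lem:cyc} to each nonzero block $B$, of size $d$ say. Choose at most $d$ indices $t_0$ whose spaces $W_{t_0}$ span $\mathbb C^d$. Each chosen index defines a \emph{mode} $\nu$, consisting of the loop $i(\nu)$, the block $B^\nu=B$, and the spaces $W^\nu_t=W_{t_0+t}$.

The number of modes is $M\le\sum_in_i$. Let $h$ be the least common period of the sequences $W^\nu_t$. If the products of some fixed length span all matrices, the plant has a single mode, with $W_t=\mathbb C^{n_i}$. When this is true of every plant, $h=1$.

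The rate of a mode along an infinite word is
\[
r_\nu(\pi)=\sup_{y\in W_0^\nu}\ \limsup_{l\to\infty}\big(y^*H_{B^\nu}(\pi[0,l))y\big)^{1/l}.
\]

\begin{lem}\label{lem:modes}
For every infinite word, $r_{A_i}(\pi)\ge\max_{\nu:\,i(\nu)=i}r_\nu(\pi)$, where an empty maximum is $0$. Equality holds if $\pi$ is periodic.
\end{lem}
\begin{proof}
The rate $r_B$ of a nonzero block is the largest rate of its modes, because their spaces $W_0^\nu$ together contain a basis. A zero block has rate $0$. A change of basis does not affect rates, and the diagonal blocks of a triangular product are the products of the diagonal blocks. This proves the inequality.

Now let $\pi$ be periodic, and let $\varrho$ exceed the rates of all blocks. Write each of the two plant matrices as a block diagonal matrix plus a strictly block upper triangular one, and expand a product of length $l$. Terms with $n_i$ or more strictly triangular factors vanish. At most $(l+1)^{n_i-1}$ terms remain, and each contains at most $n_i$ runs of block diagonal factors.

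By independence and (F3), every remaining term $\Psi$ satisfies $\E\|\Psi y\|^2\le C'\varrho^l\|y\|^2$, with $C'$ independent of $l$ and of the term. Minkowski's inequality gives $Z_{A_i}(\pi[0,l))\le C'(l+1)^{2n_i-2}\varrho^l$ in this basis. Hence $r_{A_i}(\pi)\le\varrho$.
\end{proof}

\subsection{Two-sided weights}
For a mode $\nu$, a time $t$ and finite words $\pi,\pi'$, define
\begin{equation}\label{eq:phi}
\phi_\nu^+(t,\pi,\pi')=\log\max_{0\ne y\in W^\nu_t}\frac{y^*H_{B^\nu}(\pi\pi')y}{y^*H_{B^\nu}(\pi)y}.
\end{equation}
Define $\phi^-_\nu$ in the same way with a minimum. These are logarithms of extreme generalized eigenvalues. They bound the growth during $\pi'$ when only the preceding word $\pi$ is known.

Let $\mathcal P_t$ be the set of nonzero positive semidefinite matrices with range in $W^\nu_t$.

\begin{lem}\label{lem:forget}
For each mode there are constants $c,C\ge1$ and $\theta\in(0,1)$, depending only on the mode and $\delta$, such that the following holds for all $t,\pi,\pi'$. The map $T_\pi$ sends $\mathcal P_t$ into $\mathcal P_{t+|\pi|}$, we have $|\phi_\nu^\pm|\le|\pi'|\log c$, and
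\begin{gather}
\phi^-_\nu(t,\pi,\pi')\le\log\frac{\tr T_{\pi\pi'}X}{\tr T_\pi X}\le\phi^+_\nu(t,\pi,\pi')\qquad(X\in\mathcal P_t),\label{eq:ratio}\\
\phi^+_\nu(t,\pi,\pi')-\phi^-_\nu(t,\pi,\pi')\le C\theta^{|\pi|}.\label{eq:forget}
\end{gather}
\end{lem}
\begin{proof}
By \eqref{eq:span}, no nonzero vector of $W_t$ is annihilated by both $B_0$ and $B_1$. Compactness and periodicity give $c\ge1$ such that $c^{-1}\tr X\le\tr T_pX\le c\tr X$ for all $t$, all $X\in\mathcal P_t$ and all letters $p$. Together with $S_1W_t\subseteq W_{t+1}$, this proves the first two claims. Writing $X$ as a sum of matrices $yy^*$ with $y\in W_t$ gives \eqref{eq:ratio}.

Let $\Pi_t$ be the orthogonal projector onto $W_t$. Take a word $\omega$ of length $\ell$ and unit vectors $y\in W_{t-\ell}$ and $z\in W_t$. Then $z^*T_\omega(yy^*)z\ge\delta^\ell\sum_\Psi|z^*\Psi y|^2$, where $\Psi$ runs over the products of length $\ell$. The sum is positive by \eqref{eq:span}. By compactness there are constants $0<c_-<c_+$, independent of $t$ and $\omega$, with
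\begin{equation}\label{eq:doeblin}
c_-(\tr X)\Pi_t\preceq T_\omega X\preceq c_+(\tr X)\Pi_t\qquad(X\in\mathcal P_{t-\ell}).
\end{equation}
Put $\eta=c_-/c_+$.

Fix $\pi'$, and let $R(X)=\tr T_{\pi\pi'}X/\tr T_\pi X$ on $\mathcal P_t$. Its minimum is $a=e^{\phi^-}$ and its maximum is $b=e^{\phi^+}$. First suppose that $\pi$ is empty. If $|\pi'|<\ell$, then $b/a\le c^{2\ell}$. Otherwise \eqref{eq:doeblin}, applied to the first $\ell$ letters of $\pi'$, gives $b/a\le1/\eta$.

For general $\pi$, prepend a word $\omega$ and move the starting time back to $t-|\omega|$. The new ratio is $R(T_\omega X)$, so its extremes $a',b'$ lie in $[a,b]$. Suppose that $|\omega|=\ell$ and $\tr X=1$. Write $T_\omega X=c_-\Pi_t+Y$ with $Y\in\mathcal P_t\cup\{0\}$. Then $R(T_\omega X)$ is a convex combination of $R(\Pi_t)$ and a number in $[a,b]$. The weight of $R(\Pi_t)$ is
\[
\frac{c_-\tr T_\pi\Pi_t}{\tr T_\pi T_\omega X}\ge\eta .
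\]
Hence $R(T_\omega X)\in\eta R(\Pi_t)+(1-\eta)[a,b]$, and $b'-a'\le(1-\eta)(b-a)$. Since $a'\ge a$, we get $b'/a'-1\le(1-\eta)(b/a-1)$.

Building $\pi$ backward from the empty word therefore gives
\[
\log(b/a)\le b/a-1\le\max\{c^{2\ell},1/\eta\}\,(1-\eta)^{\lfloor|\pi|/\ell\rfloor}.
\]
This is \eqref{eq:forget} with $\theta=(1-\eta)^{1/\ell}$.
\end{proof}

\begin{defn}
A number $\theta\in(0,1)$ is a \emph{forgetting factor} of a finite set of plants if \eqref{eq:forget} holds for all their modes with some $C\ge1$.
\end{defn}

By Lemma \ref{lem:forget}, a forgetting factor always exists. The constants $C$ and $\theta$ depend on the plants and on $\delta$. They do not depend on $G$, on $\tau$, or on how many loops use each plant.

\section{Infinite-horizon optimal controller design}
\subsection{Feasibility and optimal cost via a graphical method}
The spaces $W^\nu_t$ vary periodically, so we attach a clock to $G$. The \emph{clocked graph} has a vertex $(a,j)\in\Omega\times\mathbb Z_h$ whenever some walk in $G$ from $\alpha_0$ to $a$ has length congruent to $j$ modulo $h$. It has an edge from $(a,j)$ to $(b,j+1)$ whenever $(a,b)$ is an edge of $G$ and $b\in\Omega$.

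A \emph{component} is a strongly connected component of the clocked graph that contains an edge. An admissible trajectory, read as $(\alpha(k),k\bmod h)$, eventually stays in one component, and we say that it \emph{ends} there. Conversely, every infinite walk in a component is the tail of an admissible trajectory.

For a component $\K$ and $m\ge1$, a \emph{window} is a walk with $m$ edges in $\K$. The windows are the edges of a graph $\K_m$, whose vertices are the walks with $m-1$ edges. A window leads from its initial subwalk to its final subwalk. The graph $\K_m$ is strongly connected, and $\K_1=\K$. Over all components there are at most $hN^{m+1}$ windows.

For a window $e=((a_0,j),\dots,(a_m,j+m))$ and a mode $\nu$ of loop $i$, put
\[
\bar w(e)=\frac{w(a_{m-1},a_m)}{\tau},\qquad
f^\pm_\nu(e)=\frac1\tau\,\phi^\pm_\nu\big(\tau j,\ \pi_i(a_0\cdots a_{m-1}),\ \pi_i(a_m)\big)-\log\rho_i .
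\]
Let $\Delta_m$ be the largest value of $f_\nu^+(e)-f_\nu^-(e)$, or $0$ if there are no modes or no windows. By \eqref{eq:forget},
\begin{equation}\label{eq:Delta}
\Delta_m\le C\theta^{m\tau}/\tau .
\end{equation}

A \emph{flow} on $\K_m$ is a probability vector on its edges whose inflow equals its outflow at every vertex. Define
\begin{equation}\label{eq:LP}
J_m(\K)=\min\big\{\langle x,\bar w\rangle:\ x\text{ is a flow on }\K_m,\ \langle x,f^-_\nu\rangle\le0\text{ for all }\nu\big\},
\qquad J_m=\min_\K J_m(\K),
\end{equation}
where an empty minimum is $\infty$.

\begin{thm}\label{thm:main}
Under Assumption \ref{as}, the following statements hold for arbitrary plants.
\begin{enumerate}
\item[\rm(i)] Problem $P$ is feasible if and only if $J_m<\infty$ for every $m$. In that case an optimal input sequence exists, and $J_m\le J^*=\lim_{j\to\infty}J_j$ for every $m$. If $\Delta_m=0$, then $J^*=J_m$.
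\item[\rm(ii)] If $J_m<\infty$, then for every $\eps>0$ there is an eventually periodic admissible $\bu$ with
\[
J_\bu\le J_m+\eps,\qquad r_i(\bu)\le\rho_i\exp\big(C\theta^{m\tau}/\tau+\eps\big)\quad\text{for all }i.
\]
\item[\rm(iii)] A strictly feasible sequence exists if and only if some flow $x$ on some $\K_m$ satisfies $\langle x,f^+_\nu\rangle<0$ for all $\nu$. The sequence can then be chosen eventually periodic, and it satisfies \eqref{eq:lyap} with periodic $Q_i(l)\succ0$.
\item[\rm(iv)] Suppose that $P$ is feasible, and that whenever a feasible sequence ends in a component, so does a strictly feasible one. Then $J^*-J_m=O(\theta^{m\tau})$ as $m\to\infty$, and $J^*$ is the infimum of the costs of strictly feasible eventually periodic sequences.
\end{enumerate}
\end{thm}

The proof rests on two lemmas, which pass from trajectories to flows and back. Both use the following consequence of \eqref{eq:ratio}.

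Take any infinite walk $\alpha(\cdot)$ in $G$, a mode $\nu$ of loop $i$, and $0\ne y\in W_0^\nu$. Put $z(l)=y^*H_{B^\nu}(\pi_i[0,l))y$. Suppose that the clocked walk from step $k-m$ to step $k$ is a window $e_k$. Applying \eqref{eq:ratio} to $X=T_{\pi_i[0,\tau(k-m))}(yy^*)$ gives
\begin{equation}\label{eq:sandwich}
f_\nu^-(e_k)\le\frac1\tau\log\frac{z(\tau k+\tau)}{z(\tau k)}-\log\rho_i\le f_\nu^+(e_k).
\end{equation}
The function $z$ changes by a bounded factor in each slot, so its growth rate can be computed along multiples of $\tau$.

\begin{lem}\label{lem:nec}
If an admissible $\bu$ ends in $\K$, then for every $m$ there is a flow $x$ on $\K_m$ with $\langle x,\bar w\rangle\le J_\bu$ and $\langle x,f^-_\nu\rangle\le\log(r_{i(\nu)}(\bu)/\rho_{i(\nu)})$ for all $\nu$.
\end{lem}
\begin{proof}
There is $k_0$ such that $e_k$ is an edge of $\K_m$ for all $k\ge k_0$. Let $x$ be a limit point of the empirical distributions of $e_{k_0},\dots,e_K$ as $K\to\infty$. Along a walk, the numbers of entries to and exits from a vertex differ by at most one, so $x$ is a flow. Its cost is at most the upper limit $J_\bu$. Summing the left inequality of \eqref{eq:sandwich} over $k$ gives $\langle x,f^-_\nu\rangle\le\log(r_\nu(\pi_i)/\rho_i)$ for $i=i(\nu)$. Lemma \ref{lem:modes} completes the proof.
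\end{proof}

\begin{lem}\label{lem:suf}
Let $x$ be a flow on $\K_m$, let $v$ be a vertex of $\K$, and let $\eps>0$. There is a closed walk at $v$ in $\K$ such that a sequence $\bu$ which reaches $v$ and then repeats this walk satisfies
\[
J_\bu\le\langle x,\bar w\rangle+\eps,\qquad r_i(\bu)\le\rho_i\max_{\nu:\,i(\nu)=i}\exp\big(\langle x,f^+_\nu\rangle+\eps\big).
\]
The walk is obtained from repetitions of at most $M+1$ simple cycles of $\K_m$, joined by simple paths. The same holds when the $f_\nu^+$ are replaced by larger weights.
\end{lem}
\begin{proof}
Write $x=\sum_j\beta_j\chi_j$ as a convex combination of uniform distributions $\chi_j$ on simple cycles $\mathcal C_j$. Consider all $\beta\ge0$ that have sum $1$ and give the same $M$ values $\langle x,f^+_\nu\rangle$. They form a polytope defined by $M+1$ equations. A vertex of least cost has at most $M+1$ nonzero entries. Replace $x$ by the corresponding flow.

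Let $n_m$ be the number of vertices of $\K_m$, and let $R$ be a large integer. Start from a vertex of $\K_m$ that begins with $v$. Visit the chosen cycles in turn by shortest paths, go around $\mathcal C_j$ exactly $\lfloor R\beta_j/|\mathcal C_j|\rfloor$ times, and return to the start. Here $|\mathcal C_j|$ is the number of edges of $\mathcal C_j$.

The vector $\hat x$ of edge counts satisfies $\|\hat x-Rx\|_1\le(2M+3)n_m$. Hence $x'=\hat x/\|\hat x\|_1$ satisfies
\begin{equation}\label{eq:round}
\|x'-x\|_1\le2(2M+3)n_m/R .
\end{equation}
Choose $R$ so large that the averages of $\bar w$ and of every $f_\nu^+$ under $x'$ and $x$ differ by at most $\eps$.

The first vertices of the traversed windows form a closed walk at $v$ in $\K$. When it is repeated, its windows have frequencies $x'$, which gives the cost bound. To bound the rates, extend the periodic part backward to time $0$, keeping its clock. By (F2) the rates $r_i$ do not change. For this periodic walk, the right inequality of \eqref{eq:sandwich} gives $r_\nu\le\rho_{i(\nu)}\exp\langle x',f_\nu^+\rangle$. The equality case of Lemma \ref{lem:modes} finishes the proof.
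\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:nec} shows that $J_m\le J^*$ for all $m$. An optimal flow in \eqref{eq:LP} has $\langle x,f^+_\nu\rangle\le\Delta_m$, so Lemma \ref{lem:suf} and \eqref{eq:Delta} give (ii).

We next prove the following claim.
\begin{quote}
$(*)$ If $\Delta_{m_j}\to0$ and $J_{m_j}(\K)\to J_\infty<\infty$, then some feasible sequence ends in $\K$ and has cost at most $J_\infty$.
\end{quote}
Fix a vertex $v$ of $\K$. Lemma \ref{lem:suf} gives closed walks $\gamma_j$ at $v$ and positive numbers $\eps_j\to0$ such that repeating $\gamma_j$ has cost below $J_\infty+\eps_j$ and rates below $\rho_ie^{\eps_j}$. By (F2) and (F3), there are constants $D_j\ge1$ with two properties:
\begin{itemize}
\item the first $K$ steps of this repetition cost at most $D_j+\tau K(J_\infty+\eps_j)$;
\item its first $l$ slots satisfy $\log Z_{A_i}\le D_j+l(\log\rho_i+\eps_j)$ for all $i$.
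\end{itemize}

Move to $v$, then repeat $\gamma_1$ exactly $R_1$ times, then $\gamma_2$ exactly $R_2$ times, and so on, where $R_j\ge j(D_1+\dots+D_{j+1})$. Suppose that slot $l$ lies in stage $j+1$, and that $l_s$ of the first $l$ slots lie in stage $s$. Since $l\ge R_j$, (F1) gives
\[
\frac1l\log Z_{A_i}(\pi_i[0,l))\le\log\rho_i+O(1/l)+\frac1j+\sum_{s\le j+1}\frac{l_s}{l}\eps_s .
\]
The last sum tends to $0$, because each stage is finite and $\eps_s\to0$. Thus $r_i\le\rho_i$. The same estimate for the cost gives $J_\bu\le J_\infty$, which proves $(*)$.

(i) If $P$ is feasible, then $J_m\le J^*<\infty$. Conversely, suppose that all $J_m$ are finite. They are then bounded by $\max w/\tau$. Choose $m_j\to\infty$ such that $J_{m_j}\to\liminf_mJ_m$ and a single component attains all the $J_{m_j}$. By $(*)$ there is a feasible $\bu$ with
\[
J^*\le J_\bu\le\liminf_mJ_m\le\limsup_mJ_m\le J^*.
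\]
So $\bu$ is optimal and $J_m\to J^*$. If $\Delta_m=0$ and $J_m<\infty$, apply $(*)$ with $m_j=m$ to get $J^*=J_m$. If $J_m=\infty$, this equality follows from $J_m\le J^*$.

(iii) A strictly feasible sequence has $r_i\le\rho_ie^{-2\sigma}$ for some $\sigma>0$ and all $i$. For every $m$ with $\Delta_m<\sigma$, Lemma \ref{lem:nec} gives a flow $x^\circ$ with $\langle x^\circ,f_\nu^+\rangle\le-\sigma$ for all $\nu$. The converse and the last assertion follow from Lemmas \ref{lem:suf} and \ref{lem:lyap}.

(iv) By $(*)$, a component in which no feasible sequence ends has $J_m(\K)=\infty$ for all large $m$. In every other component, the proof of (iii) provides flows $x^\circ$ for all large $m$, with a common $\sigma>\Delta_m$. Let $x$ attain $J_m$, and take $x^\circ$ on the same graph. For $\Delta_m/\sigma<t\le1$, the flow $x_t=(1-t)x+tx^\circ$ satisfies
\[
\langle x_t,f^+_\nu\rangle\le\Delta_m-t\sigma<0,\qquad\langle x_t,\bar w\rangle\le J_m+t\max w/\tau .
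\]
By Lemma \ref{lem:suf}, the infimum of the costs of strictly feasible eventually periodic sequences is at most $J_m+\Delta_m\max w/(\sigma\tau)$. This infimum is at least $J^*$, and $J^*\ge J_m$. Both claims now follow from \eqref{eq:Delta}.
\end{proof}

\begin{rem}
Take $\Omega=\Omega_Q$ and delete the redundant rate constraints. No modes remain, so Assumption \ref{as} is not needed, $h=1$ and $\Delta_1=0$. The extreme flows are simple cycles. Theorem \ref{thm:main}(i) then says that $\tau J^*$ is the minimum cycle mean in the reachable part of $\Omega_Q$, which is the result of \cite{Wang}. The first program is also exact when the two matrices of every plant are simultaneously triangularizable, since all modes are then one-dimensional and $\Delta_1=0$.
\end{rem}

\begin{rem}
The second hypothesis in (iv) is mild. Replace all $\rho_i$ by $s\rho_i$. A component that is feasible for one value of $s$ is strictly feasible for all larger values. So the hypothesis fails for at most one value of $s$ per component.
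\end{rem}

\subsection{Optimal controller design}
\begin{defn}
Let $0<\eps<1$. An \emph{$\eps$-solution} of $P$ is either a correct statement that $P$ is infeasible, or an eventually periodic admissible $\bu$ with $J_\bu\le J^*+\eps$ and $r_i(\bu)\le\rho_ie^\eps$ for all $i$.
\end{defn}

From now on the data are rational and $G$ is given explicitly. Let $L$ be $\tau$ plus the bit length of the instance, including $\eps$. Repetition counts in the output are written in binary.

For rational plants we always take modes with algebraic entries, and such modes can be computed. For given block sizes, periods and lengths $\ell$, the existence of a triangularizing basis and of subspaces with the properties in Lemma \ref{lem:cyc} is a first-order statement over the reals. Real quantifier elimination decides this statement and produces an algebraic witness when it is true \cite{BPR}. Trying these integer parameters in turn terminates, by Lemma \ref{lem:cyc}.

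\begin{algorithm}[ht]
\caption{Construction of an $\eps$-solution}\label{alg}
\begin{algorithmic}[1]
\State Compute the modes, the period $h$ and the components, and set $m\gets0$
\Repeat
\State $m\gets m+1$
\State On all windows, compute rational $g_\nu^-\in[f_\nu^--\eps/8,\,f_\nu^-]$ and $g_\nu^+\in[f_\nu^+,\,f_\nu^++\eps/8]$
\Until{$g_\nu^+-g_\nu^-\le\eps/2$ for all modes and windows}
\State Solve \eqref{eq:LP} in every component, with $g_\nu^-$ in place of $f_\nu^-$
\If{no program is feasible} \Return ``$P$ is infeasible''
\EndIf
\State Apply Lemma \ref{lem:suf} to the cheapest flow, with weights $g_\nu^+$ and accuracy $\eps/2$
\State \Return a shortest clocked path from $(\alpha_0,0)$ to $v$, followed by repetitions of the closed walk
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Algorithm \ref{alg} returns an $\eps$-solution for every rational instance that satisfies Assumption \ref{as}. Moreover, fix $\delta$ and a finite list of rational plants with forgetting factor $\theta$. On instances with any number of loops whose plants come from this list, the running time is at most
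\begin{equation}\label{eq:mu}
N^{c_1\mu}L^{O(1)},\qquad\mu=\frac{\log(1/\eps)}{\tau\log(1/\theta)} .
\end{equation}
Here $c_1$ is an absolute constant, and the polynomial depends only on the list, $\delta$ and $\theta$. If $\tau\ge\log(4C/\eps)/\log(1/\theta)$, the algorithm stops at $m=1$.
\end{thm}
\begin{proof}
The stopping test succeeds once $\Delta_m\le\eps/4$. By \eqref{eq:Delta}, this happens no later than
\[
m=\Big\lceil\frac{\log(4C/\eps)}{\tau\log(1/\theta)}\Big\rceil\le\mu+O(1).
\]
Since $g^-_\nu\le f^-_\nu$, the programs that are solved are relaxations of \eqref{eq:LP}. A report of infeasibility is therefore correct. Otherwise the cheapest flow has cost at most $J_m\le J^*$, and it satisfies $\langle x,g_\nu^+\rangle\le\eps/2$. By Lemma \ref{lem:suf}, the output is an $\eps$-solution.

For a fixed list, the period $h$ and all dimensions are bounded, and the modes are defined over a fixed number field. Also $m=O(L)$. The matrices in \eqref{eq:phi} result from $O(m\tau)$ steps of a linear recursion, so they have polynomial bit length. Their generalized eigenvalues lie in $[c^{-\tau},c^\tau]$ by Lemma \ref{lem:forget}. Bisection with exact semidefiniteness tests therefore gives each weight in time $L^{O(1)}$.

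The linear programs have at most $hN^{m+1}$ variables in total. Solving them, decomposing a flow into cycles, and reducing to $M+1$ cycles take time polynomial in this number and in the coefficient lengths, with an absolute exponent. By \eqref{eq:round}, the integer $R$ can be taken with polynomial bit length. Since $N\le L$ and $m\le\mu+O(1)$, the bound \eqref{eq:mu} follows.
\end{proof}

\section{Limits of controller design}
\subsection{Optimality of the exponent}
The Exponential Time Hypothesis (ETH) asserts that 3-SAT has no subexponential-time algorithm. It implies that there is $s_0>0$ such that no algorithm decides 3-colorability of graphs with $n_0$ vertices in time $O(2^{s_0n_0})$ \cite{IPZ}.

Let $a>b>0$ be rational with $a^2+b^2=1$, and consider the plant
\begin{equation}\label{eq:test}
A_c=\begin{bmatrix}a&b\\0&0\end{bmatrix},\qquad A_o=\begin{bmatrix}0&0\\b&a\end{bmatrix},\qquad\theta=a^2-b^2 .
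\end{equation}
These values of $\theta$ are dense in $(0,1)$. Let $\hat\E$ denote expectation for the stationary Markov chain $(s_l)$ on $\{-1,1\}$ with transition probabilities $(1+\theta ss')/2$.

\begin{lem}\label{lem:test}
The number $\theta$ is a forgetting factor of the plant \eqref{eq:test}. If $\pi$ has letters $p_l=(1+y_l)/2$, $l=1,\dots,j$, then
\begin{equation}\label{eq:ising}
\tr H(\pi)=2^{1-j}\,\hat\E\prod_{l=1}^j(1+y_ls_l).
\end{equation}
\end{lem}
\begin{proof}
Encode the outcomes by $s_l=2\lambda_l-1$. Both matrices have rank one and unit Frobenius norm. The squared Frobenius norm of a product contains a factor $a^2$ for each pair of equal consecutive outcomes, and a factor $b^2$ for each unequal pair. It therefore equals $\prod_{l=2}^j(1+\theta s_{l-1}s_l)/2$. Averaging with the probabilities $\prod_l(1+y_ls_l)/2$ gives \eqref{eq:ising}.

The four products of length two span $\mathbb C^{2\times2}$, so there is a single mode, with $W_t=\mathbb C^2$. After one letter, the second moment $X$ is diagonal. Put $\beta=(X_{11}-X_{22})/\tr X$. Each further letter $(1+y)/2$ acts by
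\begin{equation}\label{eq:bias}
\beta\mapsto\frac{y+\theta\beta}{1+y\theta\beta}.
\end{equation}
In the coordinate $v=\artanh\beta$, this is $v\mapsto\artanh y+\artanh(\theta\tanh v)$. This map is $\theta$-Lipschitz, and its range has length $2\artanh\theta$. After $|\pi|\ge2$ letters, the possible values of $v$ thus lie in an interval of length at most $2\theta^{|\pi|-2}\artanh\theta$.

The ratio in \eqref{eq:ratio} equals $(g_1e^v+g_2e^{-v})/(e^v+e^{-v})$, where $g_1,g_2>0$ depend only on $\pi'$. Its logarithm is 2-Lipschitz in $v$. This proves \eqref{eq:forget} for $|\pi|\ge2$. For $|\pi|\le1$, Lemma \ref{lem:forget} gives a uniform bound, which can be absorbed into $C$.
\end{proof}

\begin{thm}\label{thm:eth}
Assume ETH. There is an absolute constant $c_0>0$ with the following property. For every plant \eqref{eq:test} and every fixed $\tau\ge1$, no algorithm computes $\eps$-solutions in time $N^{c_0\mu}(L/\eps)^{O(1)}$, with $\mu$ as in \eqref{eq:mu}. This holds for instances with arbitrarily many loops that all have this plant, with $\Omega=\mathcal C_\alpha$, and with all success probabilities in $\{1/4,1/2,3/4\}$.
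\end{thm}
\begin{proof}
Let $\Gamma$ be a graph with $n_0$ vertices, where $n_0$ is large, and put $K=\lceil\sqrt{n_0}\rceil$. Split the vertices into $K$ nonempty groups of size at most $K$. This grouping is the one used in the standard ETH lower bound for cliques \cite[Ch.~14]{Cygan}. Let $D\le n_0^2$ be the number of edges that join different groups. We may assume that $D\ge1$ and that each group is 3-colorable, since otherwise the answer is found in time $2^{O(K)}$. Set
\[
\eps=\theta^{2\tau K},\qquad\text{so that }\mu=2K .
\]

\emph{The instance.} The graph $G$ has $3K$ layers in cyclic order, with all edges from each layer to the next. Each of the first $2K$ layers is a single idle vertex, and the first of these is $\alpha_0$. The vertices of layer $2K+j$ are the proper 3-colorings of group $j$. Thus $N\le2K+K3^K$, and each round through the layers selects a coloring of $\Gamma$. The costs play no role.

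For each of the $D$ edges $\{v,v'\}$ and each color $\gamma$ we create one loop, with success probability $(1+y)/2$ defined as follows. In the layer of $v$, put $y=1/2$ if $v$ receives color $\gamma$, and $y=-1/2$ otherwise. Do the same for $v'$ in its layer. In all other layers put $y=0$.

A loop \emph{agrees} in a round if its two nonzero values of $y$ are equal. Of the three loops of an edge, exactly one agrees if the endpoints have different colors. All three agree if the endpoints have the same color.

\emph{The rates.} Let $F=\prod_{l=1}^\tau(1+s_l/2)$, $F_0=\hat\E F$ and $\beta=\hat\E[s_\tau F]/F_0$. By reversibility, $\hat\E[s_1F]=\beta F_0$ as well. Conditioning on the previous state of the chain shows that $\beta$ is obtained from $0$ by $\tau$ iterations of \eqref{eq:bias} with $y=1/2$. Hence $1/2\le\beta\le1$. Replacing $y=1/2$ by $y=-1/2$ keeps $F_0$ and reverses the sign of $\beta$.

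Fix a loop. Let $g\in[1,\tau K]$ be the distance from the last slot of its first nonzero block to the first slot of its second. The $g$-step transition probabilities of the chain are $(1+\theta^gss')/2$. So the expectation of $\prod(1+y_ls_l)$ over a single round is $F_0^2(1+\zeta)$ if the loop agrees, and $F_0^2(1-\zeta)$ otherwise, where
\[
\zeta=\beta^2\theta^g\in[\sqrt\eps/4,\ \theta].
\]

Each round begins with $2\tau K$ idle slots. After them, the law of the chain given the earlier rounds is within factors $1\pm\eps$ of the uniform law. All factors in \eqref{eq:ising} are positive, so the expectation over $R$ rounds is within factors $(1\pm\eps)^R$ of the product of the single-round expectations. The trace changes by a bounded factor per slot, so complete rounds determine the rate $r$.

Let $\varphi$ be the upper limit of the fraction of rounds in which the loop agrees. For $\eps\le1/2$ we have $|\log(1\pm\eps)|\le2\eps$, and hence
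\begin{equation}\label{eq:rate}
\Big|3\tau K\log r-\Lambda-\Big(\varphi-\frac13\Big)\log\frac{1+\zeta}{1-\zeta}\Big|\le2\eps,
\end{equation}
where
\[
\Lambda=-3\tau K\log2+2\log F_0+\tfrac13\log(1+\zeta)+\tfrac23\log(1-\zeta).
\]
Give the loop a rational target rate $\rho$ with $2\eps\le3\tau K\log\rho-\Lambda\le3\eps$. It can be computed in time polynomial in $K$. It tends to $1/2$ as $K\to\infty$, uniformly over the loops, so $\rho<1$.

\emph{Colorable graphs.} Suppose that $\Gamma$ has a proper 3-coloring. Let successive rounds run through its three cyclic shifts of colors. Every loop then has $\varphi=1/3$, so $r\le\rho$ by \eqref{eq:rate}. Thus $P$ is feasible.

\emph{Noncolorable graphs.} Suppose that $\Gamma$ is not 3-colorable. In every round of every trajectory, at least $D+2$ of the $3D$ loops agree. Some loop therefore has $\varphi\ge1/3+2/(3D)$. Since $\log\frac{1+\zeta}{1-\zeta}\ge2\zeta$, inequality \eqref{eq:rate} gives
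\[
3\tau K\log(r/\rho)\ge\frac{\sqrt\eps}{3D}-5\eps>3\tau K\eps
\]
for large $n_0$. So no trajectory meets all the relaxed rates $\rho_ie^\eps$.

An $\eps$-solution therefore reports infeasibility exactly when $\Gamma$ is not 3-colorable. The construction time, $L$ and $1/\eps$ are all $2^{O(K)}$. An algorithm with the stated running time would decide 3-colorability in time
\[
N^{2c_0K}2^{O(K)}=3^{2c_0n_0+o(n_0)} .
\]
For $c_0=s_0/4$ this is $O(2^{s_0n_0})$, contradicting ETH.
\end{proof}

For the plants \eqref{eq:test}, Theorems \ref{thm:alg} and \ref{thm:eth} determine the exponent up to an absolute factor, in its dependence on $\eps$, $\tau$ and $\theta$. The lower bound concerns the general channel model \eqref{eq:chan}. Its instances are not pure collision channels, for which $\sum_i\bar\lambda_i(a)\le1$.

\subsection{Necessity of the channel assumption}
It is undecidable whether some product of two given integer matrices $M_1,M_2$ is zero \cite{BT}. This mortality problem is the known obstruction to approximating the lower spectral radius \cite{TB}. It reappears in $P$ as soon as one packet outcome can be certain.

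\begin{thm}\label{thm:und}
Let $q=\tau=1$, $N=4$, $\Omega=\mathcal C_\alpha$ and $\rho_1=1/2$, and let the plant be an input consisting of two nilpotent integer matrices. If the success probabilities take values in $\{0,1/2\}$, no algorithm computes a $\frac14$-solution for all instances. The same holds for the values $\{1/2,1\}$.
\end{thm}
\begin{proof}
Given $M_1,M_2\in\mathbb Z^{d\times d}$, define on $\mathbb R^{3d}$
\[
A_c(x,y,z)=(M_2z,\,x,\,0),\qquad A_o(x,y,z)=(M_1y,\,0,\,x).
\]
Both maps have zero cube. The graph has vertices $1,1',2,2'$, the edges $j\to j'$ and $j'\to k$ for $j,k\in\{1,2\}$, and $\alpha_0=1$. The success probabilities are $(1/2,0)$ on the block $11'$ and $(0,1/2)$ on the block $22'$.

Block $j$ sends $(x,0,0)$ to $(M_jx,0,0)$ with probability $1/2$, and to $0$ otherwise. Suppose that no product of $M_1$ and $M_2$ vanishes. A nonzero integer matrix has norm at least $1$, so $\E\|\Phi(2k)\|^2\ge2^{-k}$ on every trajectory. Hence $r_1\ge2^{-1/2}>\rho_1e^{1/4}$.

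Suppose instead that some product vanishes. Use block $1$, then block $2$, and then the blocks that spell this product. This sends every $(x,0,0)$ to $0$ almost surely. A vector $(0,y,z)$ has the form $(x,0,0)$ after the first slot. The next two slots both apply $A_o$, which sends it to $0$. Hence $r_1=0$, and $P$ is feasible.

A $\frac14$-solution would therefore decide mortality. For the values $\{1/2,1\}$, exchange $A_c$ and $A_o$ and replace each probability $p$ by $1-p$.
\end{proof}

\section{An illustrative example}\label{sec:ex}
One vehicle moves between two cells, with all four transitions allowed and $\Omega=\{0,1\}$. One loop has
\[
A_c=\frac12\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad A_o=\frac12\begin{bmatrix}0&0\\1&3\end{bmatrix},\qquad\tau=4,\qquad\rho=0.57 .
\]
The success probability is $0.9$ in cell $0$ and $0.5$ in cell $1$. Waiting in cell $0$ blocks an aisle and costs $w(0,0)=w_0\ge1$. Every other transition costs $1$.

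The products of length two span all matrices, so there is one mode and $h=1$. After one slot the second moment is diagonal, and every nonnegative diagonal can occur. In cells $0$ and $1$, respectively, each later slot multiplies the vector of diagonal entries by
\[
D_0=\frac1{40}\begin{bmatrix}9&9\\1&9\end{bmatrix},\qquad D_1=\frac18\begin{bmatrix}1&1\\1&9\end{bmatrix}.
\]
The spectral radii are $0.3$ and $(5+\sqrt{17})/8\approx1.1404$. For $m=1$, the values $e^{\phi^\pm}$ on the edge $(a,b)$ are the two entrywise ratios of the row vectors $[1\ 1]D_b^4D_a^3$ and $[1\ 1]D_a^3$. Table \ref{tab:ex} lists them, rounded outward.

\begin{table}[ht]
\centering
\caption{Bounds on the growth of the second moment during one MAS step.}\label{tab:ex}
\begin{tabular}{ccccc}
\toprule
Edge&$(0,0)$&$(0,1)$&$(1,0)$&$(1,1)$\\
\midrule
$e^{\phi^-}$&0.00765&0.5682&0.01452&1.681\\
$e^{\phi^+}$&0.00861&0.7227&0.01459&1.692\\
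\bottomrule
\end{tabular}
\end{table}

By \eqref{eq:sandwich}, alternating between the cells gives
\[
r^8\le0.7227\times0.01459<0.0106<0.57^8 .
\]
Alternation is thus strictly feasible, and it has a periodic Lyapunov function by Lemma \ref{lem:lyap}. Every edge costs at least $1$, so $J^*=1/4$.

Now impose the requirement of \cite{Wang}. Cell $1$ lies in no set $\Omega_Q$, because staying there gives a rate above $1$. For every $Q$, that problem is therefore either infeasible or has optimal cost $w_0/4$. The ratio to $J^*$ is $w_0$, which can be arbitrarily large.

Averaging one Lyapunov contraction factor per cell does not close this gap. Each such factor is at least the spectral radius of the corresponding $D_a$. Certifying the rate $0.57$ in this way requires a fraction $\varphi$ of the time in cell $0$ with
\[
\varphi\log0.3+(1-\varphi)\log\frac{5+\sqrt{17}}8\le\log0.57,
\]
which forces $\varphi>0.519$. The edge $(0,0)$ then has frequency at least $2\varphi-1>0.038$, and the cost exceeds $0.038\,w_0/4$. The saving comes from the order of the visits, which the weights \eqref{eq:phi} take into account.

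\section{Conclusion}
For success probabilities strictly between $0$ and $1$, we have characterized feasibility and the optimal cost of agent motion under mean-square rate constraints, with no condition on the plant matrices. The minimum-mean cycle solution of \cite{Wang} is the case without rate constraints. For fixed plants and a fixed probability range, the approximation algorithm has an exponent proportional to $\log(1/\eps)/\tau$. Under ETH this order cannot be improved in the general channel model.

Some questions remain open. Theorem \ref{thm:main} gives finite certificates for infeasibility and for strict feasibility, but no finite test for all boundary instances. The exactly optimal sequence that it constructs need not be periodic, and we prove bounded second moments under persistent noise only for the periodic designs covered by Lemma \ref{lem:lyap}. It would also be useful to find the optimal cost when the agents may react to packet acknowledgments.

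\end{document}
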